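\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={17.5cm,25cm},centering]{geometry}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mbeta}{\mathbf{Boojum}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\simplex}{\mathcal{T}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A short proof of the properness criterion\\for the conjugate prior of the Dirichlet distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Andreoli determined exactly when the conjugate prior of the Dirichlet distribution is proper. We derive his full criterion from four elementary inequalities on Dirichlet's integral, with no asymptotic analysis.
\end{abstract}

\section{Definitions and notation}
As an exponential family, the Dirichlet distributions have a standard class of conjugate priors. Andreoli named this class $\mbeta$ and found all the parameters for which it can be normalised (Theorem~1 in~\cite{andreoli}; see Section~2.4 in~\cite{thommen} for an application to priors built from pseudo-observations). When the shape parameter is positive, his criterion can also be deduced from a general result of Diaconis and Ylvisaker (Theorem~1 in~\cite{dy}). The proof below covers all shapes and relies on neither result. The ideas it borrows from them are identified in Section~\ref{sec:comparison}.

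Throughout, $\mathbb{R}_+\triangleq(0,\infty)$ and $K\geq2$. The latter assumption is implicit in~\cite{andreoli}: for $K=1$ the Dirichlet distribution is degenerate and the shape plays no role.
\begin{definition}
Given a shape $m\in\mathbb{R}$ and a rate vector $r\in\mathbb{R}^K$, set, for $x\in\mathbb{R}_+^K$,
\[
\B(x)\triangleq\frac{\prod_k\Gamma(x_k)}{\Gamma(\sum_kx_k)},
\hspace{1cm}
f(x)\triangleq\B(x)^{-m}\prod_ke^{-r_kx_k},
\hspace{1cm}
Z(m,r)\triangleq\int_{\mathbb{R}_+^K}f(x)\dd x.
\]
We call $\mbeta(m,r)$ proper when $Z(m,r)<\infty$, and its density is then $f/Z(m,r)$.
\end{definition}
The only fact about $\Gamma$ that we need, besides positivity, is that the Dirichlet density has total mass one. This is Dirichlet's integral (see, e.g., Section~1.8 in~\cite{aar}):
\begin{equation}
\label{eqn:dirichlet}
\B(x)=\int_{\simplex}\prod_kt_k^{x_k-1}\dd t
\hspace{1cm}\text{where}\hspace{1cm}
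\simplex\triangleq\Big\{t\in\mathbb{R}_+^K\;\Big|\;\sum_kt_k=1\Big\}.
\end{equation}
Here $\mathrm{d}t$ is Lebesgue measure in any $K-1$ of the coordinates. All choices give the same measure, since they are related by affine maps of determinant $\pm1$.

\section{Proof of the convergence criterion}
\begin{theorem}[Andreoli]
\label{thm:properness}
For $m\in\mathbb{R}$ and $r\in\mathbb{R}^K$, we have $Z(m,r)<\infty$ if and only if
\[
r_k>0\text{ for all }k
\hspace{.5cm}\text{and}\hspace{.5cm}
m>-1
\hspace{.5cm}\text{and}\hspace{.5cm}
\Big(m\leq0\hspace{.3cm}\text{or}\hspace{.3cm}\sum_ke^{-r_k/m}<1\Big).
\]
\end{theorem}
When $m>0$, the condition $\sum_ke^{-r_k/m}<1$ already forces every $r_k$ to be positive. The theorem is therefore the conjunction of Lemmas~\ref{lem:nonpositive} and~\ref{lem:positive}.

\subsection{The case $m\leq0$}
\begin{lemma}
\label{lem:nonpositive}
If $m\leq0$, then $Z(m,r)$ is finite if and only if $m>-1$ and $r_k>0$ for all $k$.
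\end{lemma}
\begin{proof}
The stated condition holds exactly when all the integrals $I_k\triangleq\int_0^\infty u^me^{-r_ku}\dd u$ are finite.

\emph{Suppose it holds.} Multiply the integrand of~(\ref{eqn:dirichlet}) by $\sum_kt_k=1$. In the $k$-th term, use $t_k^{x_k}\leq1$ and let the other $K-1$ coordinates range over the whole unit cube:
\begin{equation}
\label{eqn:upper}
\B(x)=\sum_k\int_{\simplex}t_k^{x_k}\prod_{h\neq k}t_h^{x_h-1}\dd t\;\leq\;\sum_k\prod_{h\neq k}\frac{1}{x_h}.
\end{equation}
As $0\leq-m<1$, the map $v\mapsto v^{-m}$ is nondecreasing and subadditive. Hence $\B(x)^{-m}\leq\sum_k\prod_{h\neq k}x_h^m$, and $Z(m,r)\leq\sum_kr_k^{-1}\prod_{h\neq k}I_h<\infty$.

\emph{Suppose it fails}, say $I_1=\infty$. Write $x=(u,y)$ with $y\in\mathbb{R}_+^{K-1}$, and let $z$ be the sum of the coordinates of $y$. If $z\leq1$, the definition of $\B$ and the two-variable case of~(\ref{eqn:dirichlet}) give
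\begin{equation}
\label{eqn:strip}
\B(x)=\B(y)\,\B(u,z)=\B(y)\int_0^1v^{u-1}(1-v)^{z-1}\dd v\;\geq\;\frac{\B(y)}{u},
\end{equation}
where $\B(y)=1$ if $K=2$. Since $-m\geq0$, we get $f(u,y)\geq c(y)\,u^me^{-r_1u}$ for all $u>0$, with $c(y)>0$. Hence $\int_0^\infty f(u,y)\dd u=\infty$ on a set of $y$ of positive measure, and $Z(m,r)=\infty$.
\end{proof}

\subsection{The case $m>0$}
\begin{lemma}
\label{lem:positive}
If $m>0$, then $Z(m,r)$ is finite if and only if $T<1$, where $T\triangleq\sum_ka_k$ and $a_k\triangleq e^{-r_k/m}$.
\end{lemma}
\begin{proof}
By~(\ref{eqn:dirichlet}), we have
\[
f(x)=G(x)^{-m}
\hspace{1cm}\text{where}\hspace{1cm}
G(x)\triangleq\int_{\simplex}\prod_k\Big(\frac{t_k}{a_k}\Big)^{x_k}\frac{\mathrm{d}t}{\prod_kt_k}.
\]

\emph{Suppose $T<1$}, and pick $\lambda$ with $1<\lambda<1/T$. The set $\{t\in\simplex\mid t_k>\lambda a_k\text{ for all }k\}$ is open in $\simplex$ and contains $a/T$, so it has measure $c>0$. Restricting the integral to this set and using $\prod_kt_k\leq1$, we get
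\begin{equation}
\label{eqn:growth}
G(x)\geq c\prod_k\lambda^{x_k}.
\end{equation}
Hence $f(x)\leq c^{-m}\prod_k\lambda^{-mx_k}$, which is integrable over $\mathbb{R}_+^K$.

\emph{Suppose $T\geq1$.} The inequality $v\leq e^{v-1}$ gives, for every $t\in\simplex$,
\begin{equation}
\label{eqn:shift}
\prod_k\Big(\frac{t_k}{a_k}\Big)^{a_k}\leq\prod_ke^{t_k-a_k}=e^{1-T}\leq1.
\end{equation}
Hence $G(x+a)\leq G(x)$, that is, $f(x+a)\geq f(x)$ for all $x$. Let $Q$ be the box $\prod_k(0,a_k)$. The boxes $Q+na$ for $n=0,1,2,\ldots$ are disjoint, and the integral of $f$ over each is at least $\int_Qf>0$. Hence $Z(m,r)=\infty$.
\end{proof}

\section{Comparison with earlier proofs}
\label{sec:comparison}
The proof in~\cite{andreoli} takes seven lemmas. It passes to radial coordinates, treats small and large radii separately, and uses the monotonicity of the digamma function and of the remainder in Stirling's formula. The boundary $T=1$ requires a further second-order expansion on a family of shrinking simplices. None of these steps is needed above, and~(\ref{eqn:shift}) settles $T=1$ and $T>1$ together. Two ingredients do come from that proof. The strip $z\leq1$ appears in its Lemma~2, with an estimate for $u\geq2$; because~(\ref{eqn:strip}) holds for all $u>0$, it yields the conditions on $m$ and on $r$ at once. The direction $a/T$ is singled out in its Lemma~6 through Gibbs' inequality, of which~(\ref{eqn:shift}) is a standard form.

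The theorem of Diaconis and Ylvisaker~\cite{dy}, specialised to this family, says that for $m>0$ the prior is proper exactly when $-r/m$ is interior to the convex hull of $\{(\log t_k)_k\mid t\in\simplex\}$. A proof along that route consists of the general theorem, the computation of this hull, and a separate treatment of $m\leq0$. Lemma~\ref{lem:positive} owes two ideas to the general theory: bounding a Laplace transform from below by restricting its integral, and proving divergence along a direction in which the density does not decrease. It dispenses with the convex geometry. As $x$ is positive, the single set used in~(\ref{eqn:growth}) serves for every $x$, so the parameter space need not be divided according to direction. As the translation $a$ is explicit, neither the hull nor a separating hyperplane is required.

Finally, comparisons between $\B(x)$ and $1/\prod_kx_k$ are a well-studied topic (see, e.g.,~\cite{alzer}), and no novelty is claimed for inequality~(\ref{eqn:upper}) itself.

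\end{document}
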